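# Optimal Black-Box Challenger Identification in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-two algorithms for best arm identification (BAI) repeatedly look for a challenger to the top arm. If the top arm is wrong with posterior probability $p=e^{-b}$, then resampling the posterior costs $1/p$ maximizations, and enumerating the arms costs $K$ evaluations. This paper determines the optimal cost for Gaussian posteriors when the arms are accessed through a maximization oracle. The number of calls that is necessary and sufficient to sample the challenger, or to estimate $p$, is
$$\exp\Big(\frac{b\log K}{b+\log K}+O\big(\sqrt{b\log b}\big)\Big).$$
A second explicit formula gives the cost for arbitrary arm sets in dimension $d$. One branching algorithm attains both without knowing $K$ or $p$. It applies to the Gaussian measure outside any closed convex set that contains the origin. Two further exact laws are proved. Approximating the likelihood-ratio challenger within a factor $1/\alpha$ takes $K^{\alpha+o(1)}$ calls. In linear bandits, a budget of $K^\alpha$ calls multiplies the optimal sample complexity by $\alpha^{-2}+o(1)$ in the worst case.

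## 1. Introduction

This paper studies how much computation BAI requires. In the fixed-confidence setting, a learner samples arms until it can name the best one with error probability at most $\delta$. To first order, the optimal expected number of samples is $T^\star\log(1/\delta)$, where $T^\star$ depends on the instance [2, 3]. Top-two algorithms approach this benchmark by sampling either a top arm or a challenger in each round.

Two challenger rules are in common use. Top-two Thompson sampling (TTTS) [4] redraws from the posterior until a different arm is best. Mukherjee and Tajer [1] proved that the expected number of draws in round $n$ eventually lies between $e^{\Omega(\sqrt n)}$ and $e^{O(n)}$. Their TT-SPRT algorithm, like related rules in [5, 6], instead takes the arm with the smallest generalized log-likelihood ratio (GLLR) against the top arm. This requires a pass through all $K$ arms. Given the list of arms, the Gaussian TTTS challenger can also be sampled by union-of-events methods [7, 8].

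For large structured arm sets no such list is available, and one usually assumes a maximization oracle. Li, Jamieson and Jain [9] attain the optimal posterior exponent using this oracle and a sampler for the posterior conditioned on the top arm being wrong. They implement the sampler by rejection and leave efficient stopping open. The efficient algorithms in [10, 11] use more samples than the optimum, and those works ask whether a loss is necessary. Under semi-bandit feedback it is not [12].

This paper gives three pairs of matching upper and lower bounds in the oracle model.

1. **The posterior challenger.** We find the exact exponent of the cost of sampling the TTTS challenger, and of estimating the probability $p$ on which Bayesian stopping rules are based. When $K=1/p$, resampling and enumeration both cost $1/p$, whereas the optimum is $p^{-1/2+o(1)}$. We also find the exponent for general convex sets in $\mathbb R^d$.
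2. **The likelihood-ratio challenger.** A $1/\alpha$-approximation of the smallest GLLR costs $K^{\alpha+o(1)}$ calls.
3. **Sample complexity.** With about $K^\alpha$ calls, $\alpha^{-2}T^\star\log(1/\delta)$ samples suffice to first order on every instance, and the constant $\alpha^{-2}$ cannot be improved.

The algorithms are forms of multilevel splitting [13, 14, 15] and of searching a branching random walk above a barrier [16]. The analyses of splitting known to us need an importance function suited to the event, or assumptions on the dynamics between levels. Here convexity is enough. The cycle lemma [19] removes the bias caused by pruning, and hypercontractivity [20] controls a truncated second moment, in the spirit of [21].

The lower bounds hide a random vertex. This idea comes from Brieden et al. [17], who showed that polynomially many oracle calls approximate the diameter of a convex body only within order $\sqrt{d/\log d}$. Independent random probes of polytopes with few vertices are studied in [18]. The BAI algorithm follows the explore-then-verify scheme of [22] and uses approximate separation as in [23].

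## 2. BAI with a Maximization Oracle

The arms form a compact set $\mathcal Z\subset\mathbb R^d$. Pulling $z$ gives an independent $\mathcal N(\langle z,\theta\rangle,1)$ reward, where $\theta$ is unknown. The ordinary Gaussian bandit is the case $\mathcal Z=\{e_1,\dots,e_K\}$.

The learner sees $\mathcal Z$ only through an oracle, which returns a maximizer of $\langle z,x\rangle$ for any query $x$. Methods may be randomized and must work for every tie-breaking rule. Computation is measured in oracle calls. When $\mathcal Z$ is finite, $K\ge2$ is a known upper bound on its size. Throughout, $G$ is a standard Gaussian vector, $c$ denotes universal constants, and $c_\epsilon$ denotes constants that depend only on $\epsilon$.

Let $\Pi=\mathcal N(\hat\theta,\Sigma)$, with $\Sigma\succ0$, be the current posterior. The top arm $a^1$ is the maximizer of $\langle z,\hat\theta\rangle$, assumed unique. Define
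$$p\triangleq\Pi(a^1\text{ is not optimal}),\qquad \Lambda(z)\triangleq\frac{\langle a^1-z,\hat\theta\rangle^2}{2(a^1-z)^\top\Sigma(a^1-z)}\quad(z\ne a^1).$$
The TTTS challenger to $a^1$ is the best arm at a draw from $\Pi(\cdot\mid a^1\text{ is not optimal})$. The TT-SPRT challenger minimizes the GLLR $\Lambda$.

**Definition 1 (Challenger Complexity).** The *sampling task* is to draw from this conditional law within total variation distance $1/4$. The *estimation task* is to find $p$ within a factor $2$ with probability at least $3/4$. For either task, $Q^{\rm arms}_K(b)$ is the least number of calls with which one method solves all instances that have at most $K$ arms and $p\ge e^{-b}$. Define $Q^{\rm dim}_d(b)$ in the same way for arbitrary arm sets in $\mathbb R^d$.

For the full BAI problem, let $d\ge 2$, and let $\mathcal Z$ be finite, span $\mathbb R^d$, and have a unique best arm $a^\star$. The learner may pull any arm that the oracle has returned.

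**Definition 2 ($\delta$-PAC).** An algorithm is $\delta$-PAC if, on every such instance with at most $K$ arms, it stops and outputs $a^\star$ with probability at least $1-\delta$. Its number of pulls is denoted by $\tau$.

Write $\Delta_z=\langle a^\star-z,\theta\rangle$. For a probability vector $\omega$ on $\mathcal Z$, let $V(\omega)=\sum_z\omega_zzz^\top$. The characteristic time is
$$T^\star\triangleq\inf_\omega\max_{z\ne a^\star}\frac{2(a^\star-z)^\top V(\omega)^{-1}(a^\star-z)}{\Delta_z^2}.$$
Every $\delta$-PAC algorithm has $\mathbb E[\tau]\ge T^\star\log(1/(2.4\delta))$, whatever its computational cost [2, 3].

## 3. Branching Algorithms for Challenger Identification

**A Rare-Event Framework.** Define
$$C\triangleq\{g:\ a^1\text{ is optimal at }\hat\theta+\Sigma^{1/2}g\}.$$
This set is closed and convex, it contains $0$, and $p=\mathbb P(G\notin C)$. One oracle call decides membership in $C$. With $K$ arms, $C$ is an intersection of fewer than $K$ half-spaces.

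**Posterior Challenger.** Fix a depth $n$. For vectors $\xi_1,\dots,\xi_n$, let $S_k=\xi_1+\dots+\xi_k$. Call the sequence *alive* if $(n/k)S_k\notin C$ for every $1\le k\le n$. For independent $\mathcal N(0,I/n)$ increments, $(n/k)S_k$ corresponds to a posterior draw with covariance inflated by $n/k$. The algorithm lowers this inflation gradually, refining only the draws that still produce a challenger.

> **Algorithm 1: Tree$(n,\eta)$**
> 1. Set $t=\log(4n^2/\eta)$, $H=\exp(2\sqrt{nt}+t)$ and $N=\lceil8n^3H/\eta^2\rceil$. Start with $N$ empty sequences.
> 2. For $k=1,\dots,n$, replace each surviving sequence by two extensions with fresh $\mathcal N(0,I/n)$ increments. Discard an extension if $(n/k)S_k\in C$.
> 3. For each final survivor, count the number $R$ of its $n$ cyclic rotations that are alive. Give it weight $(n/R)/(N2^n)$.
> 4. Return the total weight $\hat p$ and the endpoint $Y=S_n$ of a survivor drawn in proportion to its weight. If none survives, $Y$ is arbitrary.

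The *branching sampler* with accuracy $\epsilon$ sets $\eta=\epsilon^2/4$ and runs Tree$(n,\eta)$ for $n=1,2,\dots$ until $\hat p\ge2^{-n}/\eta$. It then returns the output of a fresh run at that depth.

**Likelihood-Ratio Challenger.** Let $\mathcal U$ be a set of at most $K$ vectors. A *witness oracle* for $\mathcal U$ takes $x$ and returns some $v\in\mathcal U$ with $\langle v,x\rangle>1$, or reports that there is none. Fix $\alpha\in(0,1]$ and put $\gamma=1+\epsilon$. Let $\bar\Phi$ be the standard normal tail. Choose $s=s(\epsilon)>0$ so large that $B\triangleq\lceil2/\bar\Phi(s)\rceil$ satisfies $2B\le e^{\gamma s^2/2}$.

> **Algorithm 2: Search$(\mathcal U)$**
> 1. Explore a $B$-ary tree breadth first, with independent standard Gaussian vectors on its edges.
> 2. At a node with edge vectors $g_1,\dots,g_k$, $k\geq1$, query $x=\sqrt{\alpha/\gamma}\,(g_1+\dots+g_k)/(ks)$.
> 3. If there is no witness, prune the node. If the witness has norm greater than $1$, return it. Otherwise expand the node.
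> 4. Give up after $\lceil5BK^\alpha\rceil$ queries, or if no nodes remain.

**Arm Selection and Stopping Rules.** With $O(d^2\log d)$ calls, one can find $d$ arms that form a basis in which every arm has coefficients in $[-2,2]$ [24]. After this change of coordinates, $\{e_1,\dots,e_d\}\subset\mathcal Z\subset[-2,2]^d$. A *design* is a family of weights $n_z\ge0$. Its *mass* is $\sum n_z$, and its *matrix* is $\sum n_zzz^\top$.

> **Algorithm 3: BAI$(\alpha,\epsilon,\delta)$.** Set $\eta=\epsilon/d^3$. In epoch $i=1,2,\dots$, let
> $$\rho=2^{-i},\qquad\ell_i=\max\Big\{\frac{\log(4i^2/\delta)}{(1-2\epsilon)^2},\ \frac{\log(K/\eta)}{\epsilon^2}\Big\}.$$
> 1. Pull each $e_j$ exactly $\lceil2d^2(\epsilon\rho)^{-2}\log(2d/\eta)\rceil$ times. Let $\tilde\theta$ be the vector of sample means, and let $a$ be the oracle's answer at $\tilde\theta$.
> 2. If $a$ is not optimal at one of the points $\tilde\theta\pm\rho e_j$, go to the next epoch.
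> 3. Put $\tilde\Delta_z=\langle a-z,\tilde\theta\rangle$ and $\mathcal Y=\{\rho(z-a)/\tilde\Delta_z:z\ne a\}$. Compute a design for $\mathcal Y$ by Lemma 4, with $\zeta=\min\{\eta,\delta/(4i^2)\}$.
> 4. Pull each $z$ exactly $\lceil2\ell_in_z/\rho^2\rceil$ times. Let $\bar\theta$ be the least-squares estimate from these new pulls.
> 5. If $a$ is optimal at $\bar\theta-(1-2\epsilon)\tilde\theta$, stop and output $a$.

## 4. Main Results

### 4.1 The Posterior Challenger

In Lemma 1, Theorem 1 and Lemma 2, $C$ is any closed convex set that contains $0$ and has $p=\mathbb P(G\notin C)=e^{-b}>0$. Define
$$P(x)\triangleq\mathbb P(G/\sqrt x\notin C),\qquad\Psi\triangleq\sup_{0<x\le1}p^{-x}P(x).$$

**Lemma 1 (Accuracy of One Tree).** Tree$(n,\eta)$ has $\mathbb E[\hat p]=p$ and makes at most $3n^2N\Psi\max\{1,2^np\}$ queries in expectation. If $2^{-n}\le p$, then $\mathbb E|\hat p-p|\le\eta p$, and the law of $Y$ is within total variation distance $\eta$ of the law of $G$ given $G\notin C$.

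**Theorem 1 (Branching Sampler).** Let $\epsilon\in(0,1/2]$ and $\lambda=\log((2+b)/\epsilon)$. The branching sampler returns $Y$ whose law is within total variation distance $\epsilon$ of the law of $G$ given $G\notin C$. Its estimate satisfies $\mathbb P(|\hat p-p|>\epsilon p)\le\epsilon$. With probability at least $1-\epsilon$, it makes at most $\Psi\exp(c\sqrt{b\lambda}+c\lambda)$ membership queries.

*Proof.* See Appendix B for both statements. ∎

To bound $\Psi$, let $y\ge1$ solve $y-1-\log y=2b/d$, and define
$$E_K(b)\triangleq\frac{b\log K}{b+\log K},\qquad F_d(b)\triangleq\frac d2\log\frac{y}{1+\log y}.$$
Both functions increase with $b$.

**Lemma 2 (Size of the Tree).** If $C$ is an intersection of at most $K$ half-spaces, then $\Psi\le c(1+b)e^{E_K(b)}$. For every $C\subset\mathbb R^d$, we have $\Psi\le2e^{F_d(b)}$.

Both bounds are optimal, even among methods that use the full answers of the maximization oracle.

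**Theorem 2 (Challenger Complexity).** For both tasks in Definition 1, for all $b$ above a universal constant, and for all $K$ and $d$,
$$-c\log b\ \le\ \log\big(1+Q^{\rm arms}_K(b)\big)-E_K(b)\ \le\ c\sqrt{b\log b},$$
$$-c\log b\ \le\ \log\big(1+Q^{\rm dim}_d(b)\big)-F_d(b)\ \le\ c\sqrt{b\log b}.$$

*Proof.* See Appendix C for both statements. ∎

For $K=p^{-\kappa}$, the optimal cost is therefore $p^{-\kappa/(1+\kappa)+o(1)}$. For every fixed $\kappa>0$, this is polynomially smaller than both $K$ and $1/p$. When $\log K/b\to\infty$, the cost is $p^{-1+o(1)}$. In that regime no black-box method improves the exponent of the resampling step analyzed in [1].

### 4.2 The Likelihood-Ratio Challenger

**Lemma 3 (Search).** If some $u\in\mathcal U$ has $\|u\|^2\ge\gamma/\alpha$, then with probability at least $1/2$ Algorithm 2 returns a vector $v\in\mathcal U$ with $\|v\|>1$.

**Theorem 3 (GLLR Approximation).** Let $\alpha\in(0,1)$, and let $\lambda$ be a given threshold with $\min_z\Lambda(z)\le\lambda$.

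1. With $c_\epsilon K^\alpha$ calls, one can find an arm with $\Lambda(z)<(1+\epsilon)\lambda/\alpha$ with probability at least $1/2$.
2. For large $K$, any method that finds an arm with $\Lambda(z)<\lambda/\alpha$ with probability at least $1/2$ on all such instances needs $K^\alpha/(c\log^6K)$ calls.

*Proof.* See Appendix D for both statements. ∎

### 4.3 Sample Complexity under an Oracle Budget

**Lemma 4 (Design).** Let $\{e_1,\dots,e_d\}\subset\mathcal Z\subset[-2,2]^d$ and $\epsilon\le 1/4$. Let $\mathcal Y\subset[-1,1]^d$ have at most $K$ elements and a witness oracle. Let $\mathrm{OPT}$ be the least mass of a design whose matrix dominates $vv^\top$ for all $v\in\mathcal Y$.

With $c_\epsilon K^\alpha d^c\log(2/\zeta)$ calls, one can compute a design with a positive definite matrix $D$, support size at most $(d/\epsilon)^c$, and mass at most $\gamma^7d^2/\alpha^2$. With probability at least $1-\zeta$,
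$$D\succeq vv^\top\ \ \text{for all } v\in\mathcal Y,\qquad\text{mass}\le\gamma^7\alpha^{-2}\max\{\mathrm{OPT},1/(64d)\}.\tag{1}$$

**Theorem 4 (Sample Complexity: Upper Bound).** Let $\alpha\in(0,1]$, $\epsilon\in(0,1/4]$ and $\delta\le1/2$. Algorithm 3 is $\delta$-PAC. On every instance with $T^\star\ge1$,
$$\mathbb E[\tau]\le\frac{T^\star}{\alpha^2}\Big[(1+c\epsilon)\log\frac1\delta+(d/\epsilon)^c\log K+c\log\log(3T^\star)\Big],$$
and the expected number of calls is at most $c_\epsilon K^\alpha d^c\log(1/\delta)\log^2(3T^\star)$.

*Proof.* See Appendix E for both statements. ∎

Let $\mathcal I_K$ be the class of instances with at most $K$ arms, $d\le2+\log^2K$, and $1\le T^\star\le K$.

**Theorem 5 (Sample Complexity: Lower Bound).** Let $K$ be large and $1/\log K\le\alpha<1$. Suppose a $\delta$-PAC algorithm makes at most $M$ calls in expectation on each instance of $\mathcal I_K$. Then on some instance of $\mathcal I_K$,
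$$\mathbb E[\tau]\ge\Big(1-\frac1{\log^2K}\Big)\frac{T^\star}{\alpha^2}\Big[\Big(1-\delta-\frac{cM\log^8K}{K^\alpha}\Big)\log\frac1\delta-\log2\Big].$$

*Proof.* See Appendix F. ∎

To compare the two bounds, fix $\alpha\in(0,1)$. Let $\log(1/\delta)=K^{o(1)}$ grow faster than every power of $\log K$. Apply Theorem 4 with an exponent slightly below $\alpha$, and Theorem 5 with one slightly above. This gives
$$\lim_{K\to\infty}\ \inf\ \sup_{\mathcal I_K}\ \frac{\mathbb E[\tau]}{T^\star\log(1/\delta)}=\frac1{\alpha^2},$$
where the infimum is over $\delta$-PAC algorithms with at most $K^\alpha$ expected calls on $\mathcal I_K$. One factor $1/\alpha$ pays for challengers that the learner cannot rule out. The other pays for informative arms that it cannot find.

## 5. Conclusions

We have determined the oracle exponents of the two standard challenger rules, and the loss in sample complexity that an oracle budget causes.

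The results have three limitations. They concern Gaussian posteriors and rewards. The error term in Theorem 2 exceeds $E_K(b)$ when $\log K\ll\sqrt{b\log b}$, so in that range the upper bound shows only that the cost is $e^{O(\sqrt{b\log b})}$. Finally, the lower bounds are worst-case statements about black-box arm sets, and they do not exclude faster methods for particular combinatorial families.

## Appendix A. Relevant Lemmas

We use the standard bounds
$$\frac{e^{-h^2/2}}{3(1+h)}\le\bar\Phi(h)\le e^{-h^2/2}\quad(h\ge0),\qquad\mathbb P(\|G\|^2>dw)\le e^{-\frac d2(w-1-\log w)}\quad(w\ge1).\tag{2}$$

**Lemma 5 (Hypercontractivity [20]).** Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\sqrt x\,I$, where $0<x\le1$. For $s>0$ and measurable sets $D,A$,
$$\mathbb P(X\in D,\,X'\in A)\le\mathbb P(X\in D)^{s/(s+x)}\,\mathbb P(X'\in A)^{1/(1+s)}.$$

This is the two-function inequality with exponents $1+x/s$ and $1+s$.

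**Lemma 6 (Cycle Lemma [19]).** A finite real sequence with a positive sum has a cyclic rotation all of whose nonempty partial sums are positive.

*Proof.* Start just after the last minimum of the partial sums, counting the empty sum. ∎

For the next lemma, let $m\ge2$. Let $W$ be a compact subset of the unit sphere of $\mathbb R^m$ such that $\max_{w\in W}\langle w,x\rangle\ge\varrho\|x\|$ for all $x$, where $\varrho>0$. Let the arm set $\mathcal Z_0\subset\mathbb R^{1+m}$ contain $\{r\}\times W$. A query *exposes* an additional arm if that arm is strictly better at the query than every arm of $\mathcal Z_0$.

**Lemma 7 (Hidden Arms).** Let $L\ge1$, and let $u$ be uniform on the sphere. A fixed query exposes $(r,Lu)$ with probability at most
$$\pi(L)\triangleq(1-\varrho^2/L^2)^{(m-1)/2}.$$
For large $K$ and $m=\lceil\log^2K\rceil$, there is a set $W$ with $|W|\le K/4$ such that $\pi(L)\le8m^3K^{-1/L^2}$ for all $L\ge1$.

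*Proof.* For a unit vector $e$ and $0\le q\le1$,
$$\frac{(1-q^2)^{(m-1)/2}}{2m}\le\mathbb P(\langle u,e\rangle\ge q)\le(1-q^2)^{(m-1)/2}.$$
For the lower bound, project the cap onto $e^\perp$, and note that the sphere has area at most $2m$ times the volume of the unit $(m-1)$-ball. For the upper bound, the convex hull of the cap lies in a ball of radius $\sqrt{1-q^2}$, and surface area is monotone on convex bodies.

If a query $(x_0,x)$ exposes $(r,Lu)$, then $L\langle u,x\rangle>\varrho\|x\|$. This proves the first claim.

For the second, put $J=\log(K/m^3)$ and define $q$ by $(1-q^2)^{(m-1)/2}=e^{-J}$. Take a $1/m$-net of the sphere with at most $(3m)^m$ points, and draw $\lfloor K/4\rfloor$ uniform points $w$. A given net point $e$ has no $w$ with $\langle w,e\rangle\ge q$ with probability at most $e^{-m^2/10}$. By the union bound, some choice of $W$ works with $\varrho=q-1/m$. Since $1-e^{-v}\ge v-v^2/2$,
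$$\frac{(m-1)\varrho^2}2\ge J-\frac{J^2}{m-1}-1\ge J-2.$$
Hence $\pi(L)\le e^{-(J-2)/L^2}\le8m^3K^{-1/L^2}$. ∎

In all the lower bounds, the oracle for an enlarged arm set gives the same answer as the oracle for $\mathcal Z_0$ unless the query exposes an added arm. The run on $\mathcal Z_0$ is called the *reference run*. It is independent of $u$, and it agrees with the actual run until the first exposure. Thus $Q$ adaptive queries expose $(r,Lu)$ with probability at most $Q\pi(L)$.

## Appendix B. Proof of Lemma 1 and Theorem 1

Regard the $N$ complete binary trees as generated in advance.

**Step 1. Unbiasedness.** Suppose $S_n\notin C$. Choose $v$ and $r$ with $\langle v,S_n\rangle>r\ge\sup_{g\in C}\langle v,g\rangle$. Apply Lemma 6 to the numbers $\langle v,\xi_k\rangle-r/n$. It gives a rotation whose partial sums satisfy $\langle v,(n/k)S_k\rangle>r$ for all $k$, so that rotation is alive. Therefore $R\ge1$ if and only if $S_n\notin C$.

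Rotations preserve $R$, $S_n$ and the law of the increments. Averaging over rotations gives, for every measurable $F$,
$$\mathbb E\Big[\frac nR\,\mathbf 1\{\text{alive},\,S_n\in F\}\Big]=\mathbb P(G\in F\setminus C).\tag{3}$$
In particular, $\mathbb E[\hat p]=p$.

**Step 2. Cost.** The expected number of survivors at depth $k\ge1$ is at most
$$N2^kP(k/n)\le N\Psi(2^np)^{k/n}\le N\Psi\max\{1,2^np\}.$$
The last bound also holds at depth $0$, because $\Psi\ge1$. An internal survivor causes two queries, and a final survivor causes at most $n^2$. Summing over depths gives the stated bound.

**Step 3. Atypical paths.** From now on assume $2^{-n}\le p$, so that $e^{b/n}\le2$ and $b\le n$. Let
$$u_k(g)=\mathbb P(S_n\notin C\mid S_k=g),\qquad D_k=\{g:u_k(g)>Hpe^{bk/n}\}.$$
Call a path *typical* if $S_k\notin D_k$ for all $0\le k\le n$. The conditions at $k=0$ and $k=n$ always hold.

Fix $0<k<n$, and put $x=k/n$ and $s=\sqrt{t/n}$. Then $\log H=ns+t(1+s)/s$. Since $\mathbb E[u_k(S_k)]=p$, Markov's inequality gives
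$$\mathbb P(S_k\in D_k)\le e^{-bx}/H\le\exp\big(-b(x+s)-t(1+s)/s\big).$$
Apply Lemma 5 to $S_k/\sqrt x$ and $S_n$:
$$\mathbb P(S_k\in D_k,\,S_n\notin C)\le e^{-bs-t}\,p^{1/(1+s)}\le pe^{-t}.$$
Let $\hat p'$ be the total weight of the typical survivors. Since $n/R\le n$,
$$0\le\mathbb E[\hat p-\hat p']\le n^2pe^{-t}=\eta p/4.\tag{4}$$

**Step 4. Second moment.** In one tree, at most $2^{2n-k}$ ordered pairs of leaves have their last common ancestor at depth $k$. For such a pair, the probability that both paths are typical and end outside $C$ is at most
$$\mathbb E\big[u_k(S_k)^2\mathbf 1\{S_k\notin D_k\}\big]\le Hp^2e^{bk/n}\le Hp^22^k.$$
The $N$ trees are independent, so
$$\operatorname{Var}(\hat p')\le\frac{n^2}{N4^n}\sum_{k=0}^n2^{2n-k}Hp^22^k\le\frac{2n^3Hp^2}N\le\frac{\eta^2p^2}4.$$
Together with (4), this gives $\mathbb E|\hat p-p|\le2\,\mathbb E[\hat p-\hat p']+\sqrt{\operatorname{Var}(\hat p')}\le\eta p$.

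**Step 5. The sample.** Let $\nu$ be the conditional law of $Y$ given the trees. By (3), $\mathbb P(G\in F\mid G\notin C)=\mathbb E[\hat p\,\nu(F)]/p$. This differs from $\mathbb P(Y\in F)=\mathbb E[\nu(F)]$ by at most $\mathbb E|\hat p/p-1|\le\eta$. Lemma 1 follows.

**Step 6. Choice of depth.** By Markov's inequality, the sampler selects a depth with $2^{-n}>p$ with probability at most $\sum_{2^n<1/p}\eta p2^n\le2\eta$.

Let $n_1=\lceil\log_2(2/(\eta p))\rceil$. At each depth $n\ge n_1$, it continues with probability at most $\mathbb P(\hat p<p/2)\le2\eta$. In particular, it terminates almost surely.

The final run is fresh. Hence the total variation error is at most $3\eta\le\epsilon$, and the estimate fails with probability at most $2\eta+\eta/\epsilon\le\epsilon$.

For $n\le n_1$, we have $2^np\le4/\eta$, $n\le c(b+\lambda)$ and $t\le c\lambda$. By Step 2, two runs at each of these depths cost at most $\Psi\exp(c\sqrt{b\lambda}+c\lambda)$ queries in total expectation. Apply Markov's inequality at level $\epsilon/2$, and add the probability $2\eta\le\epsilon/2$ of going beyond $n_1$. This proves Theorem 1. ∎

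## Appendix C. Proof of Lemma 2 and Theorem 2

### C.1 Upper Bounds

**Polyhedra.** Write $C=\bigcap_j\{g:\langle v_j,g\rangle\le r_j\}$, with $\|v_j\|=1$ and $r_j\ge0$. Fix $x$ and let $P=P(x)$. Since $C$ is convex and contains $0$, we have $P\ge p$.

Let $A_j$ be the event that $j$ is the first constraint violated by $G/\sqrt x$, and let $q_j=\mathbb P(A_j)$. Then $\sum q_j=P$ and $q_j\le e^{-xr_j^2/2}$.

Let $G'$ be an independent copy of $G$. On $A_j\cap\{\langle v_j,G'\rangle\ge r_j\sqrt{1-x}\}$, the standard Gaussian vector $\sqrt x\,G+\sqrt{1-x}\,G'$ violates constraint $j$. The events $A_j$ are disjoint, so
$$p\ge\sum_jq_j\bar\Phi\big(r_j\sqrt{1-x}\big).$$
The indices with $q_j\ge P/(2K)$ carry total probability at least $P/2$. Each of them satisfies $r_j\sqrt{1-x}\le h$, where $h^2=2\frac{1-x}x\log\frac{2K}P$. By (2),
$$p\ge\frac P2\Big(\frac P{2K}\Big)^{(1-x)/x}\frac1{3(1+h)}.$$
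Raise this inequality to the power $x$, and use $P\ge p$ and $x^{-x/2}<4/3$. The result is
$$P(x)\le8\Big(1+\sqrt{2\log(2K/p)}\Big)K^{1-x}p^x.$$
Also $P(x)\le1$, and $\min\{xb,(1-x)\log K\}\le E_K(b)$. This proves the first claim of Lemma 2 when $\log K\le b^2$. Otherwise $\Psi\le e^b\le e^{1+E_K(b)}$.

**General convex sets.** The density of $G/\sqrt x$ relative to the law of $G$ is $x^{d/2}e^{(1-x)\|g\|^2/2}$. Let $xy\ge1$, and split the complement of $C$ at $\|g\|^2=dy$. By (2) and the definition of $y$,
$$P(x)\le p\,x^{d/2}e^{(1-x)dy/2}+\mathbb P(\|G\|^2>dxy)\le2e^{-\frac d2(xy-1-\log(xy))}.$$
With $w=x(1+\log y)$,
$$xb-\tfrac d2\big(xy-1-\log(xy)\big)=F_d(b)+\tfrac d2(1-w+\log w)\le F_d(b).$$
Taking $x=1/y$ gives $b/y\le F_d(b)$. This covers $x<1/y$, where $p^{-x}P(x)\le e^{b/y}$. Lemma 2 follows.

For the upper bounds in Theorem 2, run the branching sampler with $\epsilon=1/8$. Abort it at the budget given by Theorem 1 and Lemma 2. That budget increases with $b$, so it serves every instance with $p\ge e^{-b}$.

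### C.2 Lower Bounds

Put $p_0=e^{-b}$ and $b'=b+\log20$. Take
$$\mathcal Z_0=\{0\}\cup(\{r\}\times W),\qquad\hat\theta=(-1,0),\qquad\Sigma=\operatorname{diag}(\sigma^2,I_m).$$
The top arm is $0$. Below, $W$ and $r$ are chosen so that $r^2>2b$ and $\mathbb P(\max_{w\in W}\langle w,G\rangle>r)\le p_0/20$.

Add a hidden arm $(r,Lu)$ with $L=r/h$, where $\bar\Phi(h)=2p_0$ in case A and $\bar\Phi(h)=10p_0$ in case B. In both cases, (2) gives $2b-c\log b\le h^2\le2b$. For a sufficiently small $\sigma$, independent of $u$:

- some arm of $\mathcal Z_0$ beats $0$ with posterior probability at most $p_0/10$;
- the hidden arm beats $0$ with probability in $[2p_0,2.1p_0]$ in case A, and with probability at least $10p_0$ in case B.

Let $\pi$ be the larger of the two values of $\pi(L)$, and consider a method with at most $Q$ calls.

*Sampling.* In case A, an exact conditional draw exposes the hidden arm with probability at least $1.9/2.2$. The output of the sampler therefore exposes it with probability at least $1/2$. Treating the output as one more query gives $(Q+1)\pi\ge1/2$.

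*Estimation.* With probability at least $3/4$, the estimate is at most $4.4p_0$ in case A and at least $5p_0$ in case B. Each of these runs differs from the common reference run with probability at most $Q\pi$. Hence $2Q\pi\ge1/2$.

For both tasks, $Q+1\ge1/(4\pi)$. It remains to bound $\pi$.

**At most $K$ arms.** The claim is trivial for bounded $K$. If $\log K>b^2$, replace $K$ by $\lfloor e^{b^2}\rfloor$, which lowers $E_K(b)$ by at most $2$. Take $W$ from Lemma 7 and $r^2=2(\log K+b')$. The condition on $W$ and $r$ holds by the union bound, and
$$\pi\le8m^3\exp\Big(-\frac{(b-c\log b)\log K}{\log K+b'}\Big)\le b^ce^{-E_K(b)}.$$

**Dimension $d$.** We have $y\le cb$, so the claim is trivial for $d\le2$. Otherwise let $m=d-1$, and let $W$ be the whole sphere, so that $\varrho=1$. Let $\bar y\ge y$ solve $\bar y-1-\log\bar y=2b'/m$, and set $r^2=m\bar y$. The condition on $W$ and $r$ holds by (2). Moreover,
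$$1-\frac{h^2}{r^2}\le\frac{1+\log\bar y+c(\log b)/m}{\bar y}\le\frac{1+\log y}y\,b^{c/m}.$$
Raising this to the power $(d-2)/2$ gives $\pi\le b^cy\,e^{-F_d(b)}$. Since $y\le cb$, Theorem 2 follows. ∎

## Appendix D. Proof of Lemma 3 and Theorem 3

**Search.** Call an edge *good* if its vector $g$ satisfies $\langle u/\|u\|,g\rangle>s$. The good edges generate a Galton–Watson process with binomial offspring of mean at least $2$. Its generating function at $1/4$ is at most $e^{-3/2}<1/4$. So with probability at least $3/4$, an infinite good path starts at the root. At each node of that path, $u$ is a witness, so none of these nodes is pruned.

Call a non-root node *short* if some $v\in\mathcal U$ with $\|v\|\le1$ is a witness there. By (2), a node at depth $k$ is short with probability at most
$$\min\{1,Ke^{-k\gamma s^2/(2\alpha)}\}\le\min\{1,K(2B)^{-k/\alpha}\}\le K^\alpha(2B)^{-k}.$$
The last step uses $\min\{1,q\}\le q^\alpha$. There are $B^k$ nodes at depth $k$, so the expected number of short nodes in the whole tree is at most $K^\alpha$. With probability at least $3/4$, there are at most $4K^\alpha$ of them.

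Suppose both events occur. The search expands only the root and short nodes, so it makes at most $B(1+4K^\alpha)$ queries. It cannot run out of nodes, because the good path is never pruned. It must therefore return a witness of norm greater than $1$. This proves Lemma 3.

**Upper bound.** Put $\beta=\sqrt{2\gamma\lambda/\alpha}$ and
$$v_z=\beta\,\Sigma^{1/2}(z-a^1)/\langle a^1-z,\hat\theta\rangle,\qquad\text{so that}\qquad\|v_z\|^2=\frac{\gamma\lambda}{\alpha\Lambda(z)}.$$
We have $\langle v_z,x\rangle>1$ exactly when $z$ strictly beats $a^1$ at $\hat\theta+\beta\Sigma^{1/2}x$. One maximization call thus implements the witness oracle, as for the ratio queries in [10]. Lemma 3 gives part 1.

**Lower bound.** Use the arms and posterior of Appendix C.2 with $r=1$, with $W$ from Lemma 7, and with $L^2=(1+\sigma^2)/\alpha-\sigma^2$. The hidden arm has GLLR $\lambda=1/(2(\sigma^2+L^2))$, and every other challenger has GLLR $\lambda/\alpha$. A successful method must output the hidden arm. Without an exposure, this has probability zero. Hence $8m^3K^{-1/L^2}Q\ge1/2$. Letting $\sigma\to0$ gives part 2. ∎

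## Appendix E. Proof of Lemma 4 and Theorem 4

### E.1 The Design

To *test* a matrix $A\succeq0$ on $\mathcal U\in\{\mathcal Y,\mathcal Z\}$, run Algorithm 2 repeatedly on $A^{1/2}\mathcal U/\sqrt\gamma$. The test either finds $v\in\mathcal U$ with $v^\top Av>\gamma$, or it *passes*. A pass is *sound* if $v^\top Av\le\gamma^2/\alpha$ for all $v\in\mathcal U$. By Lemma 3, a test with $j$ repetitions gives an unsound pass with probability at most $2^{-j}$.

Since $dI\succeq vv^\top$ for all $v\in\mathcal Y$, we have $\mathrm{OPT}\le d^2$. Try the guesses $g=\gamma^j/(64d)$, $j=0,1,\dots$, up to the first one that is at least $d^2$. For each guess, start with
$$\mathcal V=\{V:\ V\succeq(\epsilon g/d)I,\ \|V\|_F\le8dg\}.$$
While $\mathcal V$ is nonempty, let $V$ be its element of least Frobenius norm, and proceed as follows.

1. Test $V^{-1}$ on $\mathcal Y$. If the test finds $v$, intersect $\mathcal V$ with $\{V':V'\succeq vv^\top\}$ and choose a new $V$.
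2. Otherwise set $\mathcal X=\{e_1,\dots,e_d\}$ and consider
$$\mathcal A=\{A\succeq0:\ \operatorname{tr}(AV)\ge\gamma^4g/\alpha,\ \ z^\top Az\le1\ \text{for all } z\in\mathcal X\}.$$
While $\mathcal A$ is nonempty, test its least-norm element $A$ on $\mathcal Z$. If the test finds $z$, add $z$ to $\mathcal X$. If it passes, intersect $\mathcal V$ with $\{V':\operatorname{tr}(AV')\le\gamma^3g/\alpha\}$ and choose a new $V$.
3. If $\mathcal A$ is empty, semidefinite duality gives a design on $\mathcal X$ of mass at most $\gamma^4g/\alpha$ whose matrix dominates $V$. Strong duality holds because $\mathcal X$ contains a basis. Multiply this design by $\gamma^2/\alpha$, output it, and stop.

If every guess fails, output weight $d$ on each $e_j$.

**Number of tests.** If $U$ is the least-norm element of a closed convex set that contains $U'$, then $\|U'\|_F^2\ge\|U\|_F^2+\|U'-U\|_F^2$.

Each update moves $V$ by at least $\epsilon^2g/d$. In step 1, a smaller move would give $vv^\top\preceq V'\preceq\gamma V$, which contradicts $v^\top V^{-1}v>\gamma$. In step 2, $\operatorname{tr}(A(V-V'))\ge\epsilon g$ and $\|A\|_F\le\operatorname{tr}A\le d$. So each guess examines at most $1+64d^4/\epsilon^4$ matrices $V$.

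Similarly, adding $z$ moves $A$ by at least $\epsilon/\|z\|^2\ge\epsilon/(4d)$. So each $V$ leads to at most $1+16d^4/\epsilon^2$ matrices $A$.

The total number of tests and the support size are therefore at most some $J\le(d/\epsilon)^c$. With $\lceil\log_2(J/\zeta)\rceil$ repetitions per test, all passes are sound with probability at least $1-\zeta$.

**Quality.** The output at guess $g$ has mass at most $\gamma^6g/\alpha^2\le\gamma^7d^2/\alpha^2$. Suppose all passes are sound. Then $D\succeq(\gamma^2/\alpha)V\succeq vv^\top$ for all $v\in\mathcal Y$.

If $g\ge\mathrm{OPT}$, add weight $\epsilon g/d$ on each $e_j$ to an optimal design. The new design has mass at most $\gamma g$. Its matrix $V^\circ$ has trace at most $4d\gamma g\le8dg$, so it lies in the initial set $\mathcal V$. It satisfies every constraint from step 1. It also satisfies those from step 2, because $\operatorname{tr}(AV^\circ)\le\gamma g\max_zz^\top Az\le\gamma^3g/\alpha$.

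Thus $\mathcal V$ never becomes empty at such a guess. The procedure stops no later than the first guess $g\ge\mathrm{OPT}$, which proves (1). ∎

### E.2 The BAI Algorithm

If the check in step 2 of Algorithm 3 succeeds, then $\tilde\Delta_z\ge\rho\|z-a\|_\infty$ for all $z$. Hence $\mathcal Y\subset[-1,1]^d$. A witness query $x$ for $\mathcal Y$ is one call at $\tilde\theta+\rho x$.

Conditionally on a design that satisfies (1), the variable $\langle a-z,\bar\theta-\theta\rangle$ is centered Gaussian with
$$\text{variance at most }\tilde\Delta_z^2/(2\ell_i).\tag{5}$$

**Error probability.** If $a\ne a^\star$, stopping requires $\langle a-a^\star,\bar\theta-\theta\rangle\ge(1-2\epsilon)\tilde\Delta_{a^\star}$. By (5), this has probability at most $\delta/(4i^2)$. Adding the probability that (1) fails and summing over epochs gives a total error probability of at most $\sum_i\delta/(2i^2)<\delta$.

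**Good epochs.** Call an epoch *good* if the following hold, as far as the corresponding steps are executed:

- $\|\tilde\theta-\theta\|_1\le\epsilon\rho$;
- the design satisfies (1);
- $\langle a-z,\bar\theta-\theta\rangle\ge-\epsilon\tilde\Delta_z$ for all $z$.

By Gaussian tail bounds, Lemma 4 and (5), an epoch is good with probability at least $1-3\eta$, given the past.

Suppose the check succeeds in a good epoch. Then $|\langle a-z,\theta\rangle-\tilde\Delta_z|\le\epsilon\tilde\Delta_z$ for all $z$. It follows that $a=a^\star$, that the algorithm stops, and that $\mathrm{OPT}\le\gamma^2\rho^2T^\star/2$.

Let $\mu=\min_{z\ne a^\star}\Delta_z/\|z-a^\star\|_\infty$. Since $V(\omega)\preceq4dI$, we have $T^\star\ge1/(2d\mu^2)$. Let $i^\star$ be the first epoch with $4^i\ge8dT^\star$. For $i\ge i^\star$ we have $2\rho\le\mu$, so the check succeeds in every good epoch. Hence epoch $i^\star+j$ is reached with probability at most $(3\eta)^j$, where $3\eta<1/8$. The algorithm stops almost surely and is $\delta$-PAC.

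**Expected cost.** Let $T^\star\ge1$, so that $4^{i^\star}\le32dT^\star$. At most one good epoch $i\le i^\star$ reaches step 4. Apart from rounding, its number of pulls in that step is at most
$$\frac{2\ell_i}{\rho^2}\cdot\frac{\gamma^7}{\alpha^2}\max\Big\{\frac{\gamma^2\rho^2T^\star}2,\frac1{64d}\Big\}\le\frac{\gamma^9T^\star\ell_{i^\star}}{\alpha^2}.$$

In any epoch, step 4 uses at most $cd^24^i\ell_i/\alpha^2$ pulls apart from rounding. Also $\ell_{i^\star+j}\le(1+j)\ell_{i^\star}$. So the bad epochs up to $i^\star$ and all later epochs contribute, in expectation, at most
$$c\eta d^24^{i^\star}\ell_{i^\star}/\alpha^2\le c\epsilon T^\star\ell_{i^\star}/\alpha^2.$$
Step 1 and rounding contribute at most $(d/\epsilon)^cT^\star$ in total expectation. Finally,
$$\ell_{i^\star}\le(1+c\epsilon)\log(1/\delta)+c\log(2i^\star)+\epsilon^{-2}\log(K/\eta),\qquad i^\star\le\log_4(32dT^\star).$$
These estimates give the bound on $\mathbb E[\tau]$. Epoch $i$ makes at most $c_\epsilon K^\alpha d^c\log(4i^2/\delta)$ calls. Summing with the same geometric tail gives the bound on the number of calls. ∎

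## Appendix F. Proof of Theorem 5

**Step 1. Instances.** Take $m$ and $W$ from Lemma 7. Put $L=\alpha^{-1/2}>1$, $\theta_0=(-1,0)$ and
$$\mathcal Z_0=\{0\}\cup(\{1/L,1\}\times W).$$
For an orthonormal basis $\mathbf q=(q_1,\dots,q_m)$, let $\mathcal Z_{\mathbf q}=\mathcal Z_0\cup\{(1,\pm Lq_j):j\le m\}$. For large $K$, these sets have at most $K$ arms. They span $\mathbb R^{1+m}$, and their best arm at $\theta_0$ is $0$.

The uniform design on the $2m$ added arms has matrix $\operatorname{diag}(1,L^2I/m)$. Substituting each of the three types of arms gives
$$T^\star(\mathcal Z_{\mathbf q},\theta_0)\le2(m+1).\tag{6}$$
By the Kiefer–Wolfowitz theorem [26], some $\omega$ on $\mathcal Z_0$ has $z^\top V(\omega)^{-1}z\le m+1$ for all $z\in\mathcal Z_0$. Hence $T^\star(\mathcal Z_0,\theta_0)\le2(m+1)L^2\le K$.

All means lie in $[-1,0]$, so $\theta_0^\top V(\omega)\theta_0\le1$. The Cauchy–Schwarz inequality then gives $T^\star\ge2$. All these instances therefore belong to $\mathcal I_K$.

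For a unit vector $u$ and a number $\beta>L^{-2}$, define
$$z_u=(1/L,Lu),\qquad\theta_u=(-1,\beta u).$$
The arm $z_u$ is the unique best arm of $\mathcal Z_0\cup\{z_u\}$ at $\theta_u$.

**Step 2. Coupling.** Let $\mathbb P_0$ be the law of the reference run on $(\mathcal Z_0,\theta_0)$. Cut this run when it terminates or when it first exposes an arm of $\mathcal Z_{\mathbf q}\setminus\mathcal Z_0$. Let $\tau_{\mathbf q}$ be the number of pulls before the cut. The expected sample size on $(\mathcal Z_{\mathbf q},\theta_0)$ is at least $\mathbb E_0[\tau_{\mathbf q}]$, which we may assume is finite.

Let $\mathcal E$ be the event that the run terminates with output $0$ and exposes neither $z_u$ nor an arm of $\mathcal Z_{\mathbf q}\setminus\mathcal Z_0$. Draw $\mathbf q$ and $u$ independently and uniformly. The reference run is independent of them and makes at most $M$ calls in expectation. By Lemma 7,
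$$\mathbb E_{\mathbf q,u}[\mathbb P_0(\mathcal E)]\ge1-\delta-(2m+1)M\cdot8m^3K^{-\alpha}.\tag{7}$$
On $\mathcal E$, the oracle for $\mathcal Z_0\cup\{z_u\}$ gives the same answers as the oracle for $\mathcal Z_0$. The algorithm is $\delta$-PAC on the larger set, so $\mathcal E$ has probability at most $\delta$ in the run on $(\mathcal Z_0,\theta_u)$.

**Step 3. Change of measure.** Let $w_n$ consist of the last $m$ coordinates of the $n$-th pulled arm, so that $\|w_n\|\le1$. Apply the chain rule and the data-processing inequality for relative entropy to the cut runs at $\theta_0$ and $\theta_u$, as in [25, Lemma 1]. This gives
$$\frac{\beta^2}2\,\mathbb E_0\Big[\sum_{n\le\tau_{\mathbf q}}\langle w_n,u\rangle^2\Big]\ge\mathbb P_0(\mathcal E)\log\frac1\delta-\log2.$$
The cut does not depend on $u$. Hence the average of the left side over $u$ is at most $\beta^2\mathbb E_0[\tau_{\mathbf q}]/(2m)$. Average over $\mathbf q$, use (7), and let $\beta\downarrow L^{-2}=\alpha$:
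$$\mathbb E_{\mathbf q}\mathbb E_0[\tau_{\mathbf q}]\ge\frac{2m}{\alpha^2}\Big[\big(1-\delta-cMm^4K^{-\alpha}\big)\log\frac1\delta-\log2\Big].$$
Some $\mathbf q$ attains at least this average. By (6), that instance has $2m\ge(1-1/\log^2K)\,T^\star$. This proves the theorem when the bracket is positive, and otherwise there is nothing to prove. ∎
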